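# Exact Fundamental Limits for Sensor-Based Control of Large Swarms with Relative Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic lower bounds on the cost of sensor-based control apply widely, but their distance from the optimal cost is rarely known. We determine the optimal cost itself for a class of nonlinear, high-dimensional systems. A central controller steers $n$ dynamically decoupled finite-state agents over a fixed horizon with an additive cost. It receives local measurements and weak pairwise measurements, the latter given by a positive semidefinite kernel, all in Gaussian noise. For all but countably many values of a local signal-to-noise ratio, the optimal cost per agent converges as $n\to\infty$ to the value of a single-agent problem. That agent has a Gaussian sensor whose precision solves a self-consistency equation, and a free energy selects the solution. The converse holds for every causal controller. Its proof extends the replica-symmetric formula of low-rank matrix estimation to signals that depend, through feedback, on earlier measurement noise. For an alignment task with vanishing local sensing, we obtain an explicit threshold below which the sensor delivers order $n$ nats per step, yet no controller improves on open loop.

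## I. Introduction

A fundamental limit for sensor-based control is a cost that no controller can beat with a given sensor. An unattained limit leaves an ambiguity: when a controller falls short of it, either the controller or the bound may be at fault. For linear-quadratic-Gaussian problems the Riccati equations settle the matter. For nonlinear problems in which control affects what can be sensed, exact answers are scarce.

Majumdar, Mei and Pacelli [2] obtained general limits from Fano's inequality. Pacelli and Theodorou [1] used the Gibbs variational principle and added a self-consistency argument, in which the cost a controller achieves restricts the information its sensor can supply. Their fixed point is a lower bound, and it is loose even in their scalar linear example. We ask whether a self-consistent free energy principle can give the optimal cost exactly. We show that it can for large swarms with relative sensors, such as range or alignment measurements.

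Without feedback, such measurements form a spiked matrix model. Its mutual information was predicted in [3] and established in [4], [5]. The closest result to ours is that of Reeves [6], which covers several matrices and side information, and hence open-loop control. These theorems require the signal to be independent of the noise. Under feedback, each later state can depend arbitrarily on all earlier noise. In control, Urbani [7] applies the non-rigorous replica method to fully observed disordered systems, and Palmer [8] studies partially observed populations steered by global controls. We know of no earlier exact limit for the problem below. This paper contributes:

1. A **decoupling theorem under arbitrary feedback** (Theorem 1). After a vanishing perturbation, the agents' beliefs evolve in distribution as if each agent had its own Gaussian sensor, with a precision that minimizes a free energy.
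2. The **exact limiting optimal cost** (Theorem 2), with a converse and a matching controller, outside a countable set of signal-to-noise ratios.
3. An **open-loop test for useless information** (Corollary 1), which is sharp for an alignment task (Proposition 2).

The proof tracks the error in the Thouless–Anderson–Palmer (TAP) approximation [9] to the posterior entropy. It uses Subag's idea that many nearly orthogonal replicas make a free energy insensitive to the disorder [10], and the Guerra-type interpolation bound of [11]. Gaussian comparison was applied to TAP free energies in [12], and a Gaussian coupling was used to remove adaptivity from bandit designs in [13]. The new steps are a coupling of the closed-loop data with a model that has no feedback (Lemma 1), and an inequality showing that the TAP error cannot grow to leading order.

## II. Problem Formulation

There are $n$ agents with states in $\mathbb X$ and controls in $\mathbb U$. The initial states are i.i.d. with law $p_0$. Given the past, the agents move independently:
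$$x^i_{t+1}\sim P(\cdot\mid x^i_t,u^i_t).$$
Agent $i$ incurs cost $c_t(x_t^i,u_t^i)$ at times $t=0,\dots,T$.

**Assumption 1 (Agents).** $\mathbb X$ is finite, $\mathbb U$ is a compact metric space, and $P$ and $c_t$ are continuous in $u$. These data and $T$ do not depend on $n$.

**Assumption 2 (Sensors).** For fixed maps $g:\mathbb X\to\mathbb R^{d'}$ and $h:\mathbb X\to\mathbb R^d$, and a number $\eta\ge0$, the controller observes
$$y^i_t=\big(g(x^i_t),\sqrt\eta\,h(x^i_t)\big)+v^i_t,\qquad Y_t=\kappa H_tH_t^{\mathsf T}+W_t. \tag{1}$$
Here $\kappa=(2n)^{-1/2}$, the $i$th row of $H_t\in\mathbb R^{n\times d}$ is $h(x_t^i)$, and all noise entries are independent standard Gaussians.

Thus each pair measures the kernel $\langle h(x),h(x')\rangle$, and each agent's total signal-to-noise ratio is of order one. Every positive semidefinite kernel has this form. Examples are the alignment $\cos(\theta-\theta')$ and, up to a sign and a known constant, the Euclidean range between finitely many sites. The term $\sqrt\eta\,h$ may be arbitrarily weak. It resolves global symmetries that relative measurements cannot.

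A causal controller chooses $(u^1_t,\dots,u^n_t)$ from all observations up to time $t$, and may randomize. The object of study is
$$J_n^\star(\eta)=\inf\ \frac1n\,\mathbb E\sum_{t=0}^T\sum_{i=1}^n c_t(x^i_t,u^i_t). \tag{OPT}$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\mathbb D$ for KL divergence, and $\mathcal N$ for standard Gaussian measure in any dimension. The mean of $f$ under a law $b$ is $b(f)$. A *reading of $\theta$ with precision $R\succeq0$* is $R^{1/2}\theta+z$ with $z\sim\mathcal N$. Independent readings are statistically equivalent to one reading with the summed precision.

We use three published results.

- **(T1) I-MMSE relations** [14]. Let a bounded vector $\theta$ be read with precision $R$, along with fixed side data. Let $I$ be the mutual information and $\Gamma$ the posterior covariance. Then $\nabla_RI=\frac12\mathbb E\Gamma$. For $R=\operatorname{diag}(s)$, $\partial_{s_j}\partial_{s_k}I=-\frac12\mathbb E\Gamma_{jk}^2$.
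- **(T2) Transport inequalities** [15], [16]. Any law $Q'$ can be coupled with a product law $Q$ on $N$ coordinates at expected Hamming distance at most $(N\,\mathbb D[Q'\|Q]/2)^{1/2}$. Any law $Q'$ on Euclidean space can be coupled with $\mathcal N$ at expected squared distance at most $2\mathbb D[Q'\|\mathcal N]$.
- **(T3) Sudakov–Fernique inequality** [17]. Let $\Xi,\Upsilon$ be continuous centered Gaussian processes on a compact set, with $\mathbb E(\Xi_\beta-\Xi_{\beta'})^2\le\mathbb E(\Upsilon_\beta-\Upsilon_{\beta'})^2$ for all $\beta,\beta'$. Then $\mathbb E\sup(\Xi+f)\le\mathbb E\sup(\Upsilon+f)$ for every deterministic continuous $f$.

## III. Self-Consistent Free Energy

The central idea is that each agent uses the others as landmarks, whose value depends on how well they are localized. Later data improve the estimates of past states, and so make old relative measurements more useful. Beliefs must therefore concern trajectories.

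Let $\mathcal P_t$ be the simplex of laws on $\mathbb X^{t+1}$, with the $\ell_1$ metric. Let $\mathcal W$ be the 1-Wasserstein distance between laws on $\mathcal P_t$. Write $h_\tau(x_{0:t})=h(x_\tau)$.

Given a law $\nu$ on $\mathcal P_t$ and precisions $R=(R_0,\dots,R_t)$, consider the following single-agent experiment. Draw a known prior $p\sim\nu$, and then $x_{0:t}\sim p$. Observe the local measurement $y_t$ of (1), and a reading of each $h_\tau$ with precision $R_\tau$. Let $\mathcal I(\nu,R)$ be the mutual information between trajectory and observations given $p$. Let $\mathcal B(\nu,R)$ be the law of the posterior. By Bayes' formula, both are jointly continuous. Set
$$C_\tau(\nu)=\int\operatorname{Cov}_p(h_\tau)\,d\nu,\qquad V_\tau(\nu)=\begin{cases}C_\tau(\nu),&\tau<t,\\ \int p(h_th_t^{\mathsf T})\,d\nu,&\tau=t.\end{cases}$$

For tuples $A,S$ of positive semidefinite $d\times d$ matrices, define the *free energy*
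$$\Psi(\nu,A;S)=\mathcal I(\nu,A+S)+\frac14\sum_{\tau\le t}\|V_\tau(\nu)-S_\tau\|^2,\qquad \Psi^\star(\nu,A)=\min_S\Psi(\nu,A;S). \tag{2}$$
The precision $S$ represents the relative sensor. The small auxiliary precision $A$ breaks ties.

**Proposition 1.** *(i) Minimizers of (2) exist, and each satisfies*
$$S_\tau=V_\tau(\nu)-C_\tau\big(\mathcal B(\nu,A+S)\big). \tag{3}$$
*(ii) For each $\nu$, the minimizer is unique for Lebesgue-almost every $A$.*

*Proof.* The function is continuous and coercive in $S$, so minimizers exist. Let $G_\tau\succeq0$ denote the right side of (3). By (T1), $\nabla_{S_\tau}\Psi=\frac12N_\tau$ with $N_\tau=S_\tau-G_\tau$. At a minimizer over the cone, $N_\tau\succeq0$ and $\langle N_\tau,S_\tau\rangle=0$. Hence $\|N_\tau\|^2=-\langle N_\tau,G_\tau\rangle\le0$, which proves (i).

The map $A\mapsto\Psi^\star(\nu,A)$ is Lipschitz, so it is differentiable almost everywhere. At an interior point of differentiability, every minimizer satisfies $\nabla_{A_\tau}\Psi^\star=\nabla_{A_\tau}\Psi=\frac12(V_\tau-S_\tau)$. This determines $S$. ∎

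By (3), all minimizers lie in a fixed compact set, so $\Psi^\star$ is continuous.

**Definition 1 (Self-Consistent Plan).** For $\epsilon>0$, an *$\epsilon$-plan* starts from $\nu_0=\delta_{p_0}$ and performs these steps for $t=0,\dots,T$.

- (a) Choose $A_t$ with $0\preceq A_{t,\tau}\preceq\epsilon I$ such that $\Psi(\nu_t,A_t;\cdot)$ has a unique minimizer $S_t$. Set $m_t=\mathcal B(\nu_t,A_t+S_t)$.
- (b) Choose a law $\gamma_t$ of $(b,u)\in\mathcal P_t\times\mathbb U$ with first marginal $m_t$.
- (c) Let $\nu_{t+1}$ be the law under $\gamma_t$ of the predicted belief $b(x_{0:t})P(x_{t+1}\mid x_t,u)$.

The cost of the plan is $\sum_t\int b(c_t(x_t,u))\,d\gamma_t$. Let $J^\epsilon(\eta)$ be the infimum of this cost, and define
$$J_{\rm sc}(\eta)=\lim_{\epsilon\downarrow0}J^\epsilon(\eta).$$

Plans exist by Proposition 1, and the limit is monotone. The definition does not involve $n$.

**Remark 1.** Summing (3) along a plan gives
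$$\sum_{k=\tau}^tS_{k,\tau}=\int b(h_\tau)b(h_\tau)^{\mathsf T}\,dm_t(b).$$
The accumulated precision of the relative sensor thus equals the second moment of the population's estimates. This is the exact counterpart, in this model, of the coupling between control and sensor information in [1].

## IV. Decoupling the Agents under Feedback

We work with an *augmented system*. At step $t$, draw precisions $A_{t,\tau}=A^0_{t,\tau}+s_tI$ for $\tau\le t$. The tuple $A_t^0$ is positive semidefinite and bounded uniformly in $n$, and $s_t$ is uniform on $[0,n^{-1/2}]$. They are independent of each other and of everything generated so far, and the controller learns both. In addition to (1), it receives a reading of every $h(x^i_\tau)$ with precision $A_{t,\tau}$.

Let $Z$ denote all measurements received at step $t$. Let $\mathcal F_t^-$ and $\mathcal F_t$ be the controller's information just before and just after $Z$. Both include $A_t$ and the controller's random seed. We use the following notation for the trajectories $\boldsymbol x=(x^i_{0:t})_{i\le n}$.

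| | Given $\mathcal F_t^-$ | Given $\mathcal F_t$ |
|---|---|---|
| Conditional law of $\boldsymbol x$ | $\rho_t^-$ | $\rho_t$ |
| Marginal of agent $i$ | $p_t^i$ | $b_t^i$ |
| Empirical law of the marginals | $\nu_t^n$ | $m_t^n$ |

Finally, let $I_t=I(\boldsymbol x;Z\mid\mathcal F_t^-)$.

**Theorem 1 (Decoupling).** *Under Assumptions 1 and 2, take any sequence of causal controllers for the augmented system. For each $t\le T$ there are uniformly bounded, $\mathcal F_t$-measurable precisions $S_t^n$ such that*
$$\mathbb E\Big[\Psi(\nu_t^n,A_t;S_t^n)-\Psi^\star(\nu_t^n,A_t)+\mathcal W\big(m_t^n,\mathcal B(\nu_t^n,A_t+S_t^n)\big)^2\Big]\to0. \tag{4}$$
*Moreover,*
$$\frac{I_t}{n}=\mathbb E\Big[\Psi^\star(\nu_t^n,A_t)-\frac14\sum_{\tau<t}\|V_\tau(\nu_t^n)\|^2\Big]+o(1). \tag{5}$$

The rest of this section proves the theorem.

### A. The Entropy Defect

Let $e_{t,\tau}=H_\tau-\mathbb E[H_\tau\mid\mathcal F_t]$. Let $\Gamma_t$ be the covariance given $\mathcal F_t$ of the vector of all entries of $H_0,\dots,H_t$. The perturbation makes $\Gamma_t$ small, by a standard argument [18]. Viewing $s_t=s$ as a parameter, (T1) gives $\frac{d}{ds}\mathbb E\operatorname{tr}\Gamma_t=-\mathbb E\|\Gamma_t\|^2$. Since $\operatorname{tr}\Gamma_t=O(n)$, averaging over $s$ yields $\mathbb E\|\Gamma_t\|^2=O(n^{3/2})$. Therefore
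$$\mathbb E\|e_{t,\tau}^{\mathsf T}M\|^2\le O(n)\,\mathbb E\|\Gamma_t\|_{\rm op}=O(n^{7/4}) \tag{6}$$
for every $n\times d$ matrix $M$ that has bounded entries and is conditionally independent of $\boldsymbol x$ given $\mathcal F_t$.

The log-density of $\kappa MM^{\mathsf T}+W$ with respect to $\mathcal N$ is
$$\Lambda(Y,M)=\kappa\langle Y,MM^{\mathsf T}\rangle-\tfrac{\kappa^2}{2}\|M^{\mathsf T}M\|^2.$$
Define the *entropy defect* by $D_{-1}=0$ and
$$D_t=\mathbb E\,\mathbb D\big[\rho_t\,\|\otimes_ib_t^i\big]-\sum_{\tau\le t}\mathbb E\,\Lambda(Y_\tau,e_{t,\tau}). \tag{7}$$
We will show by induction that $D_t=o(n)$.

Fix $t\le T+1$, allowing one extra transition when $t=T+1$. Put $K=\lceil n^{1/16}\rceil$. Round each prior $p_t^i$ to the law $\hat p^i\propto\lceil Kp_t^i\rceil$. Then $\hat p^i\ge(1-O(1/K))\,p_t^i$, so both $\|p_t^i-\hat p^i\|_1$ and $\mathbb D[p_t^i\|\hat p^i]$ are $O(1/K)$. Let $\hat\nu$ be the empirical law of the $\hat p^i$, and abbreviate
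$$V_\tau=V_\tau(\hat\nu),\qquad L=\big((\hat p^i)_i,A_t\big),\qquad Y=(Y_\tau)_{\tau<t}.$$

The rounded priors take $K^{O(n)}$ values, and $A_t$ is independent of the past. Thus $I(L;Y)=O(n\log K)$. The chain rule and convexity give $\mathbb D[P_Y\|\mathcal N]\le\frac12\sum_\tau\mathbb E\|\kappa H_\tau H_\tau^{\mathsf T}\|^2=O(n)$ under any feedback. Adding these bounds,
$$\mathbb E\,\mathbb D[P_{Y|L}\|\mathcal N]=O(n\log K)=o(Kn). \tag{8}$$

For $\tau<t$, let $\bar H_\tau$ have rows $h(x^i_\tau)-\hat p^i(h_\tau)$. Let $\bar H_t=H_t$. For $\tau<t$ we have $\bar H_\tau=e_{t-1,\tau}+\omega_\tau$, where $\omega_\tau$ is $\mathcal F_{t-1}$-measurable with entries $O(1/K)$. It follows that
$$D_{t-1}=\mathbb E\,\mathbb D\big[\rho_t^-\,\|\otimes_i\hat p^i\big]-\sum_{\tau<t}\mathbb E\,\Lambda(Y_\tau,\bar H_\tau)+o(n). \tag{9}$$
Indeed, appending independent transitions leaves the divergence in (7) unchanged. Rounding changes the divergence and the quartic part of $\Lambda$ by $O(n/K)$. The cross terms in $\langle Y_\tau,\bar H_\tau\bar H_\tau^{\mathsf T}\rangle$ have mean zero. Lastly, $\kappa\mathbb E|\langle Y_\tau,\omega_\tau\omega_\tau^{\mathsf T}\rangle|=O(n/K^2)$, because $\mathbb E\|Y_\tau\|_{\rm op}=O(\sqrt n)$.

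### B. Coupling with a Model without Feedback

Given $\mathcal F_t^-$, draw independent *replicas* $\boldsymbol x^1,\dots,\boldsymbol x^K$ from $\rho_t^-$. For $\tau<t$ define
$$\mathbf H_\tau=[\bar H_\tau^1\ \cdots\ \bar H_\tau^K],\qquad B_\tau=\kappa\mathbf H_\tau\mathbf H_\tau^{\mathsf T},\qquad \Omega_\tau^2=\sum_{k\ne l}\|\bar H_\tau^{k\mathsf T}\bar H_\tau^l\|^2.$$
Expand $\bar H^{k\mathsf T}\bar H^l=e^{k\mathsf T}\bar H^l+\omega^{\mathsf T}e^l+\omega^{\mathsf T}\omega$ and apply (6) at time $t-1$. This gives
$$\mathbb E\,\Omega_\tau^2=K^2\,O(n^{7/4}+n^2K^{-4})=O(n^2/K^2). \tag{10}$$

The next lemma says that the old data are close to a sum of $K$ independent signals and fresh noise. The price (8) of feedback is paid once and shared among the replicas.

**Lemma 1 (Coupling).** *We have $D_{t-1}\ge-o(n)$. If also $D_{t-1}\le o(n)$, then on an extended probability space there are trajectories $\tilde{\boldsymbol x}^{1:K}$ and matrices $(\tilde W_\tau)_{\tau<t}$ such that:*

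- *(a) Given $L$, the $\tilde x^{l,i}$ are independent with laws $\hat p^i$.*
- *(b) $\tilde W\sim\mathcal N$ is independent of $(L,\boldsymbol x^{1:K},\tilde{\boldsymbol x}^{1:K})$.*
- *(c) The number $N$ of pairs $(l,i)$ with $x^{l,i}\ne\tilde x^{l,i}$ has mean $o(Kn)$.*
- *(d) $\mathbb E\|Y_\tau-B_\tau-\tilde W_\tau\|^2$ and $\mathbb E\|B_\tau-\tilde B_\tau\|^2$ are $o(Kn)$, where $\tilde B_\tau$ is built from $\tilde{\boldsymbol x}^{1:K}$.*

*Proof.* Let $Q$ be the law of $(L,\boldsymbol x^{1:K},Y)$. Let $\tilde Q$ have the same marginal on $L$, with trajectories distributed as in (a) and with $Y-B$ an independent standard Gaussian. Since $\Lambda(Y_\tau,\mathbf H_\tau)=\sum_l\Lambda(Y_\tau,\bar H^l_\tau)-\kappa^2\Omega_\tau^2/2$,
$$\begin{aligned}\mathbb D[Q\|\tilde Q]={}&\mathbb E\,\mathbb D[P_{Y|L}\|\mathcal N]+\mathbb E\,\mathbb D\big[P_{\boldsymbol x^{1:K}|L,Y}\,\|\otimes_{l,i}\hat p^i\big]\\&-K\sum_{\tau<t}\mathbb E\Lambda(Y_\tau,\bar H_\tau)+\frac{\kappa^2}2\sum_{\tau<t}\mathbb E\Omega_\tau^2.\end{aligned}$$
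By convexity, the second term is at most $K\,\mathbb E\mathbb D[\rho_t^-\|\otimes_i\hat p^i]$. Now (8)–(10) give
$$0\le\mathbb D[Q\|\tilde Q]\le K\big(D_{t-1}+o(n)\big),$$
which proves the first claim.

If $D_{t-1}\le o(n)$, the chain rule in the other order yields
$$\mathbb E\,\mathbb D\big[P_{\boldsymbol x^{1:K}|L}\,\|\otimes_{l,i}\hat p^i\big]+\mathbb E\,\mathbb D\big[P_{Y-B|L,\boldsymbol x^{1:K}}\|\mathcal N\big]=o(Kn).$$
Apply (T2) conditionally to each term. Draw $\tilde{\boldsymbol x}^{1:K}$ given $(L,\boldsymbol x^{1:K})$ from the first coupling. With separate randomness, draw $\tilde W$ given $(L,\boldsymbol x^{1:K},Y)$ from the second. This gives (a)–(c) and the first bound in (d).

For the second bound, use $\|\mathbf H_\tau\|_{\rm op}^2\le O(n)+\Omega_\tau$, $\|\mathbf H_\tau-\tilde{\mathbf H}_\tau\|^2=O(N)$ and $N\le Kn$. Then
$$\begin{aligned}\|B_\tau-\tilde B_\tau\|^2&\le\kappa^2\big(\|\mathbf H_\tau\|_{\rm op}+\|\tilde{\mathbf H}_\tau\|_{\rm op}\big)^2\|\mathbf H_\tau-\tilde{\mathbf H}_\tau\|^2\\&\le O(N)+O(K)(\Omega_\tau+\tilde\Omega_\tau).\end{aligned}$$
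Here $\mathbb E\Omega_\tau=O(n/K)$ by (10), and $\mathbb E\tilde\Omega_\tau=O(K\sqrt n)$ by (a). Both are $o(n)$. ∎

From now on assume $t\le T$ and $D_{t-1}\le o(n)$. Parts (a) and (c) give a law of large numbers:
$$\bar H_\tau^{\mathsf T}\bar H_\tau/n-V_\tau\to0\quad\text{in }L^2,\qquad\tau\le t. \tag{11}$$

Write the new data as $Z=\phi(\boldsymbol x)+\zeta$ with $\zeta\sim\mathcal N$. The map $\phi$ depends on $A_t$. It satisfies $\|\phi\|^2=O(n)$, and $\|\phi(\boldsymbol x)-\phi(\boldsymbol x')\|^2$ is at most a constant times the Hamming distance. Give each replica its own data $Z^l=\phi(\boldsymbol x^l)+\zeta^l$, with noises independent of everything above. Given $\mathcal F_t^-$, the pairs $(\boldsymbol x^l,Z^l)$ are independent copies of $(\boldsymbol x,Z)$.

### C. Bounding the New Information

**Lemma 2 (Information).**
$$I_t\le n\,\mathbb E\Big[\Psi^\star(\hat\nu,A_t)-\frac14\sum_{\tau<t}\|V_\tau\|^2\Big]+o(n).$$

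*Proof.* Let $\mathbf Z=(Y,Z^1,\dots,Z^K)$. Define
$$\Phi=\big(\tilde B,\phi(\tilde{\boldsymbol x}^1),\dots,\phi(\tilde{\boldsymbol x}^K)\big),\qquad\tilde{\mathbf Z}=\Phi+(\tilde W,\zeta^1,\dots,\zeta^K).$$
Lemma 1 gives $\mathbb E\|\mathbf Z-\tilde{\mathbf Z}\|^2=o(Kn)$. Given $L$, the matrix $\tilde{\mathbf H}_\tau^{\mathsf T}\tilde{\mathbf H}_\tau/n$ has mean $I_K\otimes V_\tau$, and its entries have variance $O(1/n)$. Hence
$$\tfrac12\mathbb E\|\Phi\|^2=\frac{Kn}4\sum_{\tau<t}\mathbb E\|V_\tau\|^2+\frac K2\mathbb E\|\phi(\boldsymbol x)\|^2+o(Kn). \tag{12}$$

Let $\ell$ be the log-density of $\tilde{\mathbf Z}$ given $L$, with respect to $\mathcal N$. It is convex, and $\nabla\ell(\tilde{\mathbf Z})=\mathbb E[\Phi\mid\tilde{\mathbf Z},L]$ has mean square $O(Kn)$. Apply the Gibbs variational principle, and then convexity and Cauchy–Schwarz (compare [19]):
$$\begin{aligned}\mathbb E\,\mathbb D[P_{\mathbf Z|L}\|\mathcal N]\ge\mathbb E\ell(\mathbf Z)&\ge\mathbb E\ell(\tilde{\mathbf Z})-o(Kn)\\&=\tfrac12\mathbb E\|\Phi\|^2-\tilde I-o(Kn),\end{aligned}$$
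where $\tilde I=I(\tilde{\boldsymbol x}^{1:K};\tilde{\mathbf Z}\mid L)$. In the other direction, (8), the chain rule and convexity give
$$\begin{aligned}\mathbb E\,\mathbb D[P_{\mathbf Z|L}\|\mathcal N]&\le K\,\mathbb E\,\mathbb D[P_{Z|\mathcal F_t^-}\|\mathcal N]+o(Kn)\\&=K\big(\tfrac12\mathbb E\|\phi(\boldsymbol x)\|^2-I_t\big)+o(Kn).\end{aligned}$$
Together with (12), these imply
$$I_t\le\tilde I/K-\frac n4\sum_{\tau<t}\mathbb E\|V_\tau\|^2+o(n). \tag{13}$$

We bound $\tilde I$ by interpolation [11], conditionally on $L$. Replace a channel $\kappa MM^{\mathsf T}+W$ by two independent Gaussian channels with signals $\sqrt\theta\,\kappa MM^{\mathsf T}$ and $\sqrt{1-\theta}\,MR^{1/2}$. Let $M'$ be a posterior sample of $M$. By (T1), these two channels contribute
$$\frac n4\,\mathbb E\Big[\|M^{\mathsf T}M/n-R\|^2-\|M^{\mathsf T}M'/n-R\|^2\Big]\le\frac n4\,\mathbb E\|M^{\mathsf T}M/n-R\|^2$$
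to the $\theta$-derivative of the mutual information.

Let $S$ minimize $\Psi(\hat\nu,A_t;\cdot)$. Interpolate all matrix channels simultaneously, with $(M,R)=(\tilde{\mathbf H}_\tau,I_K\otimes S_\tau)$ for $\tau<t$ and $(M,R)=(\tilde H_t^l,S_t)$ for $l\le K$. At $\theta=0$ all pairs $(l,i)$ decouple, and the information is $Kn\,\mathcal I(\hat\nu,A_t+S)$. The derivative is at most $\frac{Kn}4\sum_{\tau\le t}\|V_\tau-S_\tau\|^2+O(K^2)$. Thus $\tilde I\le Kn\,\mathbb E\Psi^\star(\hat\nu,A_t)+O(K^2)$. Substitute this into (13). ∎

### D. Comparing with Single-Agent Sensors

Define
$$\mu_\tau=\mathbb E[\bar H_\tau\mid\mathcal F_t],\qquad S_\tau=\mu_\tau^{\mathsf T}\mu_\tau/n,\qquad w=\mathcal W\big(m_t^n,\mathcal B(\hat\nu,A_t+S)\big).$$
This $S$ is the tuple $S_t^n$ of Theorem 1. Since $\bar H_\tau=\mu_\tau+e_{t,\tau}$, equations (6) and (11) give, in $L^2$,
$$\bar H_\tau^{\mathsf T}\mu_\tau/n=S_\tau+o(1),\qquad e_{t,\tau}^{\mathsf T}e_{t,\tau}/n=V_\tau-S_\tau+o(1). \tag{14}$$

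**Lemma 3 (Comparison).**
$$\begin{aligned}\sum_{\tau\le t}\kappa\,\mathbb E\langle Y_\tau,\mu_\tau\mu_\tau^{\mathsf T}\rangle\le{}&\mathbb E\sum_i\mathbb D[b_t^i\|\hat p^i]-n\,\mathbb E\Big[\mathcal I(\hat\nu,A_t+S)+\frac{w^2}2\Big]\\&+\frac n2\sum_{\tau\le t}\mathbb E\big[\|V_\tau\|^2-\|V_\tau-S_\tau\|^2\big]+o(n).\end{aligned}$$

*Proof. Step 1: replace the old data by independent noise.* Let $\mu_\tau^l$ be computed from $(\mathcal F_t^-,Z^l)$. For $\tau<t$ and $k\ne l$, both $\bar H_\tau^{k\mathsf T}\mu_\tau^l$ and $\mu_\tau^{k\mathsf T}\mu_\tau^l$ are conditional expectations of $\bar H_\tau^{k\mathsf T}\bar H_\tau^l$. By Jensen's inequality, (10) also bounds the sums of their mean squared norms. Put $G_\tau=\frac\kappa K\sum_l\mu_\tau^l\mu_\tau^{l\mathsf T}$. Using (14), we obtain
$$\mathbb E\|G_\tau\|^2=O(n/K),\qquad\mathbb E\langle B_\tau,G_\tau\rangle=\frac n2\mathbb E\|S_\tau\|^2+o(n).$$
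Since $\kappa\mathbb E\langle Y_\tau,\mu_\tau\mu_\tau^{\mathsf T}\rangle=\mathbb E\langle Y_\tau,G_\tau\rangle$, Lemma 1(d) and Cauchy–Schwarz give
$$\kappa\mathbb E\langle Y_\tau,\mu_\tau\mu_\tau^{\mathsf T}\rangle=\frac n2\mathbb E\|S_\tau\|^2+\frac1K\sum_l\kappa\mathbb E\langle\tilde W_\tau,\mu_\tau^l\mu_\tau^{l\mathsf T}\rangle+o(n). \tag{15}$$
By (1) and (14), this also holds for $\tau=t$, where $\tilde W_t$ in the $l$th summand means the matrix part of $\zeta^l$.

*Step 2: compare Gaussian processes.* Fix $l$ and drop it from the notation. Let $o^i$ be the local and auxiliary measurements of agent $i$ at step $t$, with log-likelihood function $\ell^i$. The matrices $\tilde W_0,\dots,\tilde W_t$ are independent standard Gaussians, and are independent of $(L,\boldsymbol x,o)$.

Let $\beta=(\beta^i)_i$ range over beliefs with $\beta^i\ll\hat p^i$, and let $m(\beta)$ be their empirical law. Define $\mu_\tau(\beta)$ by replacing $h(x_\tau^i)$ with $\beta^i(h_\tau)$ in $\bar H_\tau$, and put $S_\tau(\beta)=\mu_\tau(\beta)^{\mathsf T}\mu_\tau(\beta)/n$. At $\beta=b_t$ these agree with the earlier definitions. Suppressing the argument $\beta$ of $\mu$ and $S$, set
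$$\Xi_\beta=\kappa\sum_\tau\langle\tilde W_\tau,\mu_\tau\mu_\tau^{\mathsf T}\rangle,\qquad\Upsilon_\beta=\sum_\tau\langle z_\tau,\mu_\tau S_\tau^{1/2}\rangle,$$
where the $z_\tau$ are new standard Gaussian $n\times d$ matrices. Direct expansion gives
$$\mathbb E(\Upsilon_\beta-\Upsilon_{\beta'})^2-\mathbb E(\Xi_\beta-\Xi_{\beta'})^2=n\sum_\tau\Big[\big\|\tfrac1n\mu_\tau^{\mathsf T}\mu'_\tau-S_\tau^{1/2}S_\tau'^{1/2}\big\|^2+\tfrac12\|S_\tau-S'_\tau\|^2\Big]\ge0.$$
Define
$$\begin{aligned}f(\beta)&=\sum_i\Big[\mathbb D[\beta^i\|\hat p^i]-\beta^i(\ell^i)+\ell^i(x^i)+\tfrac12\sum_\tau\beta^i\big(\|S_\tau^{1/2}(h_\tau-h(x^i_\tau))\|^2\big)\Big],\\ f_0(\beta)&=n\,\mathcal I(\hat\nu,A_t+S)+\tfrac n2\,\mathcal W\big(m(\beta),\mathcal B(\hat\nu,A_t+S)\big)^2.\end{aligned}$$
Applying (T3) given $(L,\boldsymbol x,o)$,
$$\mathbb E\sup_\beta(\Xi-f+f_0)\le\mathbb E\sup_\beta(\Upsilon-f+f_0). \tag{16}$$

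*Step 3: show that the right side is at most $o(n)$.* Let $\pi_S^i$ be the posterior obtained from the prior $\hat p^i$, the data $o^i$, and the readings $S_\tau^{1/2}h(x_\tau^i)+z_\tau^i$. With superscript $i$ denoting rows, let
$$j_S^i=\log\frac{\pi_S^i(x^i)}{\hat p^i(x^i)}-\sum_\tau\langle z_\tau^i,S_\tau^{1/2}\bar H_\tau^i\rangle.$$
For $S=S(\beta)$, Bayes' formula gives the identity
$$\sum_i\mathbb D[\beta^i\|\pi_S^i]=f(\beta)-\Upsilon_\beta-\sum_ij_S^i.$$
By the Pinsker and Jensen inequalities, the left side is at least $\frac n2\mathcal W(m(\beta),m(\pi_S))^2$. Since $\mathcal W\le2$,
$$\frac{\Upsilon-f+f_0}{n}\le\sup_S\Big\{\Big|\frac1n\sum_ij_S^i-\mathcal I(\hat\nu,A_t+S)\Big|+2\,\mathcal W\big(m(\pi_S),\mathcal B(\hat\nu,A_t+S)\big)\Big\}, \tag{17}$$
where $S$ ranges over a fixed compact set.

Suppose first that $\boldsymbol x$ is replaced by $\tilde{\boldsymbol x}$, with the same noises. Given $L$, the pairs $(j_S^i,\pi_S^i)$ are then independent. The conditional means of $\frac1n\sum_ij_S^i$ and $m(\pi_S)$ are exactly the terms $\mathcal I$ and $\mathcal B$ in (17). Let $\xi^i$ collect the Gaussian noises in $o^i$ and $z^i$. Both $j_S^i$ and $\pi_S^i$ are bounded by $O(1+\|\xi^i\|)$, and are Lipschitz in $(S_\tau^{1/2})_\tau$ with a constant of the same order. Chebyshev's inequality on finite nets of precisions and of Lipschitz test functions shows that the right side of (17) has mean $o(1)$.

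Restoring $\boldsymbol x$ changes this mean by at most a constant times the expected fraction of altered agents, because the noises are independent of both sets of trajectories. Averaged over $l$, that fraction is $o(1)$ by Lemma 1(c). Both sides of (16) are the same for every $l$. Hence they are at most $o(n)$.

*Step 4: evaluate at the posterior.* Taking $\beta=b_t$ gives $\mathbb E\,\Xi_{b_t}\le\mathbb Ef(b_t)-\mathbb Ef_0(b_t)+o(n)$. Given $\mathcal F_t$, the trajectory $x^i$ has law $b_t^i$, while $S$ and $\ell^i$ are known. The likelihood terms in $f$ therefore cancel in expectation, and
$$\mathbb Ef(b_t)=\mathbb E\sum_i\mathbb D[b_t^i\|\hat p^i]+\sum_\tau\mathbb E\langle S_\tau,e_{t,\tau}^{\mathsf T}e_{t,\tau}\rangle.$$
Now use (14), (15) and the identity $\langle S,V-S\rangle+\frac12\|S\|^2=\frac12(\|V\|^2-\|V-S\|^2)$. ∎

*Proof of Theorem 1.* Assume $D_{t-1}=o(n)$, which holds at $t=0$. The chain rule gives
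$$\mathbb E\,\mathbb D[\rho_t\|\otimes_ib_t^i]=\mathbb E\,\mathbb D[\rho_t^-\|\otimes_i\hat p^i]+I_t-\mathbb E\sum_i\mathbb D[b_t^i\|\hat p^i].$$
For $\tau\le t$, the error $e_{t,\tau}$ has mean zero given $\mathcal F_t$. Hence (11) and (14) give
$$\mathbb E\Lambda(Y_\tau,\bar H_\tau)-\mathbb E\Lambda(Y_\tau,e_{t,\tau})=\kappa\mathbb E\langle Y_\tau,\mu_\tau\mu_\tau^{\mathsf T}\rangle+\frac n4\mathbb E\big[\|V_\tau-S_\tau\|^2-\|V_\tau\|^2\big]+o(n).$$
Also $\mathbb E\Lambda(Y_t,\bar H_t)=\frac n4\mathbb E\|V_t\|^2+o(n)$. Substitute these identities into (7), subtract (9), and apply Lemma 3:
$$D_t-D_{t-1}\le I_t+n\,\mathbb E\Big[\frac14\sum_{\tau<t}\|V_\tau\|^2-\Psi(\hat\nu,A_t;S)-\frac{w^2}2\Big]+o(n). \tag{18}$$
Lemma 2 now gives
$$D_t\le D_{t-1}-n\,\mathbb E\Big[\Psi(\hat\nu,A_t;S)-\Psi^\star(\hat\nu,A_t)+\frac{w^2}2\Big]+o(n).$$
The bracket is nonnegative, and $D_t\ge-o(n)$ by Lemma 1 at step $t+1$. Thus $D_t=o(n)$, which closes the induction, and the bracket has mean $o(1)$. Inequality (18) then supplies the lower bound on $I_t$ that matches Lemma 2.

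Finally, $\mathcal W(\hat\nu,\nu_t^n)=O(1/K)$. Uniform continuity lets us replace $\hat\nu$ by $\nu_t^n$, which gives (4) and (5). ∎

## V. The Exact Fundamental Limit

Theorem 1 constrains the beliefs under every controller. It also predicts them under a controller that follows a plan. These two uses give matching bounds.

**Theorem 2 (Optimal Cost).** *Under Assumptions 1 and 2, for all $0\le\eta<\eta'$,*
$$\limsup_{n\to\infty}J_n^\star(\eta')\ \le\ J_{\rm sc}(\eta)\ \le\ \liminf_{n\to\infty}J_n^\star(\eta). \tag{19}$$
*The function $J_{\rm sc}$ is nonincreasing and right-continuous. At each of its continuity points $\eta>0$, and hence for all but countably many $\eta$,*
$$\lim_{n\to\infty}J_n^\star(\eta)=J_{\rm sc}(\eta).$$

*Proof. Converse.* Take controllers with cost at most $J_n^\star(\eta)+1/n$. Run them in the augmented system, ignoring the extra data, with $A_t^0$ uniform on $\{A:0\preceq A_\tau\preceq\epsilon I\}$. Let $\gamma_t^n$ be the empirical law of $(b_t^i,u_t^i)$. Since $u_t^i$ is $\mathcal F_t$-measurable, the cost equals
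$$\mathbb E\sum_t\int b(c_t(x_t,u))\,d\gamma_t^n. \tag{20}$$
Moreover, $\nu_{t+1}^n$ is obtained from $\gamma_t^n$ exactly as in Definition 1(c).

The variables $(\nu_t^n,A_t,S_t^n,m_t^n,\gamma_t^n)_t$ lie in a compact space. Choose a subsequence that attains the lower limit of the costs and along which these variables converge in law. By (4) and continuity, the limit almost surely has $S_t\in\arg\min\Psi(\nu_t,A_t;\cdot)$ and $m_t=\mathcal B(\nu_t,A_t+S_t)$.

The limiting $A_t$ has a density and is independent of $\nu_t$. By Proposition 1(ii), the minimizer is almost surely unique. The limit is therefore almost surely an $\epsilon$-plan, so $\liminf J_n^\star(\eta)\ge J^\epsilon(\eta)$. Let $\epsilon\downarrow0$.

*Achievability.* Fix an $\epsilon$-plan at $\eta$, with $(T+1)\epsilon<\eta'-\eta$. For large $n$, a controller at $\eta'$ can simulate the augmented system at $\eta$, with $A_t^0$ equal to the plan's auxiliary precision. It draws the $s_t$ in advance. Using private randomness, it splits its reading of $h(x_\tau^i)$ into independent readings with precisions $\eta I$, $A_{t,\tau}$ for $\tau\le t\le T$, and a remainder. It leaves $s_t$ and the readings indexed by $t$ unused until step $t$.

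At step $t$, the controller computes the beliefs $b_t^i$ of the simulated system and an optimal coupling of $m_t^n$ with $m_t$. Independently for each agent, it draws $b'$ from that coupling given $b_t^i$, and applies $u_t^i\sim\gamma_t(\cdot\mid b')$.

Suppose $\nu_t^n\to\nu_t$ in probability, as holds at $t=0$. By (4) and uniqueness of the minimizer, $S_t^n\to S_t$ and $m_t^n\to m_t$. The pairs $(b_t^i,u_t^i)$ are conditionally independent, and their average law is within Wasserstein distance $\mathcal W(m_t^n,m_t)$ of $\gamma_t$. Hence $\gamma_t^n\to\gamma_t$ and $\nu_{t+1}^n\to\nu_{t+1}$. By induction, (20) converges to the cost of the plan. Thus $\limsup J_n^\star(\eta')\le J^\epsilon(\eta)\le J_{\rm sc}(\eta)$.

*Continuity.* Inequality (19) shows that $J_{\rm sc}$ is nonincreasing. An $\epsilon$-plan at $\eta+\epsilon$ becomes a $2\epsilon$-plan at $\eta$ when $\epsilon I$ is added to each $A_{t,t}$. So $J_{\rm sc}(\eta+\epsilon)\ge J^{2\epsilon}(\eta)$, which gives right-continuity. For $\eta>0$, (19) places every limit point of $J_n^\star(\eta)$ between $J_{\rm sc}(\eta)$ and its left limit. ∎

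**Remark 2 (Where the information goes).** Along a plan, (3) and (5) telescope to a total information per agent of
$$\sum_{t\le T}\mathcal I(\nu_t,A_t+S_t)+\frac14\sum_{\tau\le T}\|C_\tau(m_T)\|^2.$$
The first sum is the information that reached the individual beliefs. The second remains in correlations between agents and is never used by the plan. A mutual information budget counts both.

## VI. Example

By Theorem 2, $J_{\rm sc}(0)$ is the optimal cost when $n\to\infty$ first and $\eta\downarrow0$ afterwards. We study this limit with $g=0$, so that only relative sensing remains. Let $J_{\rm ol}$ be the optimal open-loop cost of one agent, and let $p_t^{\boldsymbol u}$ be the law of $x_{0:t}$ under an open-loop sequence $\boldsymbol u$.

### A. An Open-Loop Test

**Corollary 1 (Useless Information).** *Let $g=0$ and $\eta=0$. Suppose that $S=0$ is the only minimizer of $\Psi(\delta_{p_t^{\boldsymbol u}},0;\cdot)$ for every $\boldsymbol u$ and every $t\le T$. Then $J_{\rm sc}(0)=J_{\rm ol}$. If $c_T$ does not depend on $u$, it suffices to check $t<T$.*

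*Proof.* By compactness, nearly optimal $\epsilon$-plans have a subsequential limit as $\epsilon\downarrow0$, with cost $J_{\rm sc}(0)$. In this limit $A_t=0$, and each $S_t$ is a minimizer, though not necessarily the only one.

The difference $\Psi(\nu,0;S)-\Psi(\nu,0;0)$ is affine in $\nu$. If $\nu_t$ is supported on open-loop laws, this difference is therefore positive for $S\ne0$. Then $S_t=0$, $m_t=\nu_t$, and $\nu_{t+1}$ is again supported on open-loop laws. By induction, the limit is a randomized open-loop policy, whose cost is at least $J_{\rm ol}$. If $c_T$ does not depend on $u$, the last update does not affect the cost. The reverse inequality follows from (19). ∎

### B. Alignment from Relative Headings

**System and task.** Each agent has a heading $x\in\{-1,1\}$, initially uniform. Under control $u$, it keeps its heading with probability $(1+u)/2$. The compact set $\mathbb U\subset[-1,1]$ has at least two points, and $\varrho=\max_{u\in\mathbb U}|u|$. Take $h(x)=\lambda^{1/4}x$ with $\lambda>0$, and $c_t=\mathbf 1[x=-1]$. Then $J_{\rm ol}=(T+1)/2$. Controls of different magnitude add different amounts of noise, so control affects sensing.

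**Proposition 2 (Sharp Threshold).** *Let $T\ge1$ and $M=(\varrho^{2|\tau-\tau'|})_{0\le\tau,\tau'<T}$. Then*
$$J_{\rm sc}(0)<J_{\rm ol}\iff\lambda>\lambda_c:=1/\|M\|_{\rm op}.$$

*Proof.* Put $s_\tau=\sqrt\lambda\,S_\tau$. For an open-loop prior, (3) reads $s_\tau=\lambda q_\tau$, where $q_\tau$ is the mean square of the posterior mean of $x_\tau$.

We bound $q_\tau$ by the subadditivity familiar from broadcasting on trees [20]. Suppose two conditionally independent symmetric observations of a uniform sign give posterior means $a$ and $a'$. Their joint law has density $1+aa'$ with respect to the product of their marginals. The combined posterior mean is $(a+a')/(1+aa')$. Averaging over signs under the product law, its mean square is
$$\mathbb E\,\frac{a^2+a'^2-2a^2a'^2}{1-a^2a'^2}\le\mathbb Ea^2+\mathbb Ea'^2.$$
Crossing a transition in either direction multiplies a posterior mean by $u$. For $t<T$ we therefore have $q_\tau\le\sum_{\tau'\le t}M_{\tau\tau'}\,q(s_{\tau'})$, where $q(s)$ is the corresponding quantity for a single reading. By (T1), $q(s)<s$ for $s>0$. A nonzero solution of (3) would thus satisfy $\|s\|<\lambda\|M\|_{\rm op}\|s\|$. This is impossible when $\lambda\le\lambda_c$, so Corollary 1 applies.

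Now let $\lambda>\lambda_c$. Take $\epsilon$-plans that use a constant control of magnitude $\varrho$ before time $T-1$. At time $T-1$, they use $\max\mathbb U$ if the posterior mean $b(x_{T-1})$ is positive, and $\min\mathbb U$ otherwise. Their cost is
$$J_{\rm ol}-\tfrac14(\max\mathbb U-\min\mathbb U)\int|b(x_{T-1})|\,dm_{T-1}.$$

Pass to a subsequential limit as $\epsilon\downarrow0$. Suppose that $S_t=0$ for all $t<T$. Then $\nu_{T-1}$ is concentrated on the open-loop law, and (T1) gives
$$\Psi(\nu_{T-1},0;S)-\Psi(\nu_{T-1},0;0)=\tfrac14\,s^{\mathsf T}(\lambda^{-1}I-M)s+o(\|s\|^2).$$
This is negative along the Perron vector of $M$, so $S_{T-1}=0$ is not a minimizer, a contradiction. Hence some $x_\tau$ is read with positive precision by time $T-1$. That reading is correlated with $x_{T-1}$, so the integral above is positive in the limit. ∎

**Results.** For $\varrho<1$, the threshold tends to $(1-\varrho^2)/(1+\varrho^2)$ as $T\to\infty$. This has the form of the detection threshold predicted for uncontrolled dynamic networks [21]. Proposition 2 shows that no adaptive probing lowers the threshold here.

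Below $\lambda_c$, equation (5) shows that each step $t<T$ delivers $\lambda/4$ nats per agent in the limit, while the optimal cost remains $J_{\rm ol}$. A weak local heading sensor meets the same information budget and reduces the cost by a positive constant. Consequently, no bound that depends on the sensor only through a mutual information budget can be tight in this regime.

## VII. Conclusion

For finite-state agents with positive semidefinite pairwise sensors in Gaussian noise, a self-consistent free energy principle gives the limiting optimal cost over all causal controllers, outside a countable set of signal-to-noise ratios. The limit is approached by assigning controls from the agents' marginal beliefs and their empirical law.

The formula removes the dependence on $n$, but it is still a control problem over beliefs. We do not claim an efficient algorithm for solving it, or for computing the posterior marginals that the matching controller uses. Continuous state spaces, indefinite kernels and horizons that grow with $n$ remain open.
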